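\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal private approximation of Max-CSP via partition function bounds and polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well Max-CSP can be approximated under $\eps$-differential privacy when each constraint is a private record. A uniformly random assignment is perfectly private and satisfies some fraction $\mu$ of the constraints. \citet{price} showed that the ratio of a private algorithm is at most $\mu+O(\eps)$, matched this bound on restricted instances, and asked whether $\mu+\Omega(\eps)$ is attainable on all instances. We show that it is. For bounded arity and $\eps\le1$, the exponential mechanism recovers an $\Omega(\eps)$ fraction of the optimal \emph{advantage} over a random assignment. The proof bounds a log-partition function from below by a rounding of nearly maximal entropy.

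We also find the optimal ratio for large $\eps$, which was only known to lie between $1-O(1/\eps)$ and $1-\Omega(e^{-\eps})$. It is $1-\Theta(e^{-\eps/k})$ for arbitrary constraints of arity $k$, and $1-\Theta(e^{-\eps})$ for Max-Cut and Max-$k$XOR. Finally, for arity two we give a polynomial-time private algorithm that recovers an $\Omega(\eps/\log n)$ fraction of the optimal advantage.
\end{abstract}

\section{Introduction}

\textbf{Private constraint satisfaction} An instance of Max-CSP is a multiset of $m$ constraints on $n$ Boolean variables. Each constraint is a nonconstant predicate of at most $k$ variables, and $k$ is a constant. We write $\val(x)$ for the number of constraints that $x$ satisfies, and $\OPT$ for its maximum. If each constraint is a data point, this is empirical risk minimization for a zero-one loss in which an example involves $k$ parameters. Clustering into two groups from pairwise judgments is one case.

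Two instances on the same variables are \emph{neighbors} if one is the other with a constraint added. An algorithm is \emph{$\eps$-differentially private} ($\eps$-DP) if the probability of each output changes by a factor of at most $e^\eps$ between neighbors \citep{dmns}. It has \emph{ratio} $\rho$ if $\E\,\val(x)\ge\rho\cdot\OPT$. A uniformly random assignment satisfies $\mu m$ constraints on average, for some $\mu\le1-2^{-k}$, and so has ratio $\mu$ with $\eps=0$. We study the following question of \citet{price}.

\emph{As a function of $\eps$, how large can the ratio of an $\eps$-DP algorithm be, with no restriction on the instance or the running time?}

\textbf{High privacy} For $\eps\le1$ the ratio cannot exceed $\mu+O(\eps)$, and whether this is attainable in general was left open. The two standard tools cover different instances. The exponential mechanism \citep{mt} has additive error $O(n/\eps)$, which is useful only when there are many constraints per variable. Local greedy rules work on sparse instances, but their analysis usually needs the absence of triangles.

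We show that the exponential mechanism alone is optimal, up to a constant depending on $k$. Its output is a Gibbs distribution at inverse temperature $\eps$, so its utility is controlled by a log-partition function. To bound that function it suffices to exhibit one distribution with good expected value and entropy close to the maximum. This distribution need not be private.

\textbf{Low privacy} For large $\eps$, the known bounds on the loss in the ratio were $O(1/\eps)$ and $\Omega(e^{-\eps})$. We show that neither is tight for general constraints: the loss is of order $e^{-\eps/k}$. The upper bound comes from a new mechanism, which scores an assignment by the degree of a polynomial separating it from all better assignments. It performs at least as well as taking an optimal solution and flipping each bit with a small probability.

\textbf{Efficient algorithms} Both mechanisms take exponential time. In general no polynomial-time substitute should be expected, since beating $\mu$ by a constant is NP-hard even without privacy \citep{hastad}. For arity two, we replace the Gibbs distribution by a mixture of Gaussians and lose only a logarithmic factor.

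\section{Statements of results and prior work}

Let $f(x)=\val(x)-\mu m$ be the \emph{advantage} of $x$, and let $A=\max_xf(x)=\OPT-\mu m$. Comparing $\E f$ with $A$, as proposed by \citet{hv}, is more demanding than comparing $\E\,\val$ with $\OPT$. Indeed, if $\E f\ge\alpha A$ with $\alpha\in[0,1]$, then $m\ge\OPT$ gives
\begin{equation}\label{eq:ratio}
\E\,\val\ \ge\ (1-\alpha)\mu m+\alpha\,\OPT\ \ge\ \bigl(\mu+\alpha(1-\mu)\bigr)\OPT .
\end{equation}

\textbf{High privacy} Our first theorem answers the open question in this stronger form.

\begin{thm}\label{t:high}
For every $k$ there is $c_k>0$ such that the following holds for $0<\eps\le1$. Sampling $x$ with probability proportional to $e^{\eps\,\val(x)}$ is $\eps$-DP, and on every instance of arity at most $k$ it satisfies $\E f(x)\ge c_k\eps A$. In particular, its ratio is at least $\mu+2^{-k}c_k\eps$.
\end{thm}

No $\eps$-DP algorithm can guarantee more than $\eps A$ (Section~\ref{s:lower}). For Max-Cut and Max-$k$XOR we obtain the explicit ratio $\frac12+\frac\eps9$, whatever the arity (Observation~\ref{o:xor}).

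The previous guarantees are due to \citet{price}. For general predicates they prove the ratio $\mu+\Omega(\eps/\sqrt\Delta)$, in polynomial time, on triangle-free instances in which each variable occurs in at most $\Delta$ constraints. Without a degree bound, their results concern parity constraints:
\begin{itemize}
\item $\frac12+\Omega(\eps)$ for Max-$k$XOR with odd $k$, distinct scopes and $m=\Omega(\eps^{-2})$;
\item $\frac12+\Omega(\eps^3)$ for triangle-free Max-$k$XOR, and $\frac12+\Omega(\eps)$ for triangle-free Max-Cut;
\item $\frac12+\Omega(\eps/\log(1/\eps))$ for Max-Cut on graphs with sufficiently many edges.
\end{itemize}
Their algorithm for general predicates privatizes the greedy algorithm of \citet{barak}.

Our proof uses the technique by which \citet{lr} bound partition functions of Ising models: round to a distribution of high entropy and apply the Gibbs variational principle. Their bounds approximate $\ln\sum_xe^{f(x)}$ multiplicatively, so they can afford to lose a constant fraction of the entropy. We must control the excess over $n\ln2$, which needs a different rounding. The combination of integral Fourier coefficients with a fourth moment bound appears in \citet{alon}.

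\textbf{Low privacy} A constraint has \emph{degree at most $D$} over a field $\F$ if its indicator, viewed as a function on $\{0,1\}^n$, agrees with a polynomial over $\F$ of degree at most $D$. Every constraint of arity $k$ has degree at most $k$. Parity constraints, including the edges of Max-Cut, have degree $1$ over $\F_2$.

\begin{thm}\label{t:low}
Fix a field, integers $1\le D\le k$, and $\eps>0$. Consider the instances whose constraints have arity at most $k$ and degree at most $D$.
\begin{enumerate}
\item[(a)] There is an $\eps$-DP algorithm with ratio at least $1-k\,e^{-\eps/D}$.
\item[(b)] For all sufficiently large $n$, no $\eps$-DP algorithm has ratio above $1-\frac1{18D}e^{-\eps/D}$. The bound for $D=1$ holds already for Max-Cut and for Max-$k$XOR.
\end{enumerate}
\end{thm}

Taking $D=k$ and $D=1$ gives the two rates in the abstract. \citet{price} obtained the ratio $1-O(1/\eps)$ from the exponential mechanism and proved the limit $1-\Omega(e^{-\eps})$.

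The score used by our mechanism is related in spirit to inverse sensitivity \citep{ad}. We analyze it with Hilbert functions of subsets of the cube, a standard part of the polynomial method \citep{smolensky}. The degree of the predicates plays a similar role in the sparsification of CSPs \citep{jp}.

\textbf{Efficient algorithms} In two cases we can dispense with exponential time.

\begin{thm}\label{t:eff}
For $0<\eps\le1$ there are $\eps$-DP algorithms running in time $\mathrm{poly}(n,m,1/\eps)$ with the following guarantees.
\begin{enumerate}
\item[(a)] If the arity is at most $k$ and each variable occurs in at most $\Delta$ constraints, then $\E f\ge\Omega_k(\min\{\eps,1/\Delta\})\,A$.
\item[(b)] On every instance of arity at most two, $\E f\ge\Omega(\eps/\log(n+1))\,A$.
\end{enumerate}
\end{thm}

Part (a) allows triangles and is optimal up to a constant when $\Delta\le1/\eps$. Part (b) is the non-private guarantee of \citet{cw}, multiplied by the unavoidable factor $\eps$. Other efficient private algorithms give different kinds of guarantees. For example, \citet{dn} treat 2-CSPs under spectral assumptions. \citet{elias26} preserve all cuts under approximate privacy, with a small relative error and additive error $\tilde O(n/\eps)$, which exceeds $m$ on sparse graphs.

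Part (b) uses the log-determinant, which serves as an entropy surrogate in \citet{wj} and as a regularizer for private cut release in \citet{elias20}. Its privacy proof is a shifting argument of the type used by \citet{chandra}.

\section{High privacy via partition function bounds}\label{s:high}

\textbf{Preliminaries} In this section $0<\eps\le1$, assignments lie in $\{-1,1\}^n$, and $U$ is the uniform distribution. For a multilinear polynomial $g=\sum_S\hat g(S)x^S$ we write $\|g\|^2=\sum_S\hat g(S)^2=\E_Ug^2$.

The advantage $f$ has degree at most $k$ and no constant term. Its coefficients are integer multiples of $2^{-k}$, so $|\hat f(S)|\le2^k\hat f(S)^2$. Define
\[
\Inf_i=\sum_{S\ni i}\hat f(S)^2,\qquad H=\{i:\eps\,\Inf_i\ge1\},\qquad
T=\sum_{i=1}^n\min\{\eps\,\Inf_i,1\}=|H|+\eps\sum_{i\notin H}\Inf_i .
\]
Let $f_H$ consist of the monomials of $f$ contained in $H$, and let $A_H=\max_xf_H(x)$. Every other monomial contains a variable outside $H$, and therefore
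\begin{equation}\label{eq:split}
A\le A_H+2^k\sum_{i\notin H}\Inf_i .
\end{equation}

Let $\pi(x)\propto e^{\eps\,\val(x)}$. Adding a constraint multiplies each weight, and hence their sum, by a number in $[1,e^\eps]$. So sampling from $\pi$ is $\eps$-DP. For its utility we use the following classical fact.

\begin{lem}[Gibbs variational principle]\label{l:gibbs}
Let $\Lambda=\ln\E_Ue^{\eps f}$. Then $\Lambda=\max_\nu\{\eps\,\E_\nu f-\KL(\nu\|U)\}$, where $\nu$ ranges over all distributions on $\{-1,1\}^n$. The maximum is attained at $\pi$.
\end{lem}

Since $\KL\ge0$, it follows that
\begin{equation}\label{eq:util}
\E_\pi f\ge\Lambda/\eps .
\end{equation}
Our goal is thus to prove $\Lambda\ge c_k\eps^2A$.

\textbf{Warmup: parity constraints} For parities, the partition function can be bounded by expanding it.

\begin{obs}\label{o:xor}
On every instance of Max-Cut or Max-$k$XOR, sampling from $\pi$ has ratio at least $\frac1\eps\ln\frac{1+e^\eps}2\ge\frac12+\frac\eps9$.
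\end{obs}

\begin{proof}
Negate variables so that the all-ones assignment is optimal. The constraints it satisfies have the form $(1+x^{S_j})/2$, for $j=1,\dots,\OPT$. Discarding the other constraints gives
\[
\E_Ue^{\eps\,\val}\ \ge\ \E_U\prod_{j=1}^{\OPT}\Bigl(\frac{e^\eps+1}2+\frac{e^\eps-1}2\,x^{S_j}\Bigr)\ \ge\ \Bigl(\frac{e^\eps+1}2\Bigr)^{\OPT},
\]
because every term in the expanded product has nonnegative expectation. Now apply (\ref{eq:util}). The numerical bound follows from $\ln\cosh u\ge u^2/2-u^4/12$ at $u=\eps/2$.
\end{proof}

For general predicates the terms have both signs, so we turn to Lemma~\ref{l:gibbs}.

\subsection{A sequential rounding}

We set the variables one at a time, giving each a small bias toward its better value.

\begin{algorithm}[H]
\caption{Sequential rounding with capped bias}\label{a:seq}
\begin{algorithmic}[1]
\STATE Order the variables uniformly at random, and relabel them $1,\dots,n$ in that order.
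\STATE Write $f=\sum_ix_i\,g_i(x_1,\dots,x_{i-1})$ by grouping monomials according to their last variable.
\FOR{$i=1,\dots,n$}
\STATE Let $\beta_i$ be the point of $[-\sqrt\eps/2,\sqrt\eps/2]$ closest to $\eps g_i(x_{<i})/2$.
\STATE Sample $x_i\in\{-1,1\}$ with mean $\beta_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every step has nonnegative expected gain, whether or not there are triangles. The difficulty is that earlier steps may steer $g_i$ toward zero, as they do for Max-Cut on a complete graph. The cap on the bias limits this effect. To quantify it, we prove an anti-concentration bound for the sources of \citet{sv}.

\begin{defn}
A \emph{$b$-source} is a distribution on $\{-1,1\}^n$ with $|\E[x_i\mid x_{<i}]|\le b$ for every $i$ and every $x_{<i}$.
\end{defn}

\begin{lem}\label{l:anti}
For every $\ell\ge0$ there is $a_\ell\in(0,1]$ with the following property. If $0<b\le\frac12$, $P$ is a $b$-source, and $g$ is a multilinear polynomial of degree at most $\ell$ with integer coefficients, then
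\[
P\bigl[g^2\ge a_\ell\min\{\|g\|^2,b^{-2}\}\bigr]\ge a_\ell .
\]
\end{lem}

\begin{proof}
Put $B=b^{-2}$ and $p=9^{-\ell}/4$. We use three facts.

First, a polynomial $q$ of degree at most $\ell$ in uniform bits satisfies $\E q^4\le9^\ell(\E q^2)^2$, by Bonami's lemma \citep[Chapter 9]{odonnell}. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:pz}
\Pr[q^2\ge\tfrac12\E q^2]\ge p .
\end{equation}

Second, we may make $O(B)$ bits exactly uniform at a constant cost. Let $\gamma_i=\E_P[x_i\mid x_{<i}]$. For $W\subseteq[n]$, let $P_W$ be the $b$-source that uses bias $0$ for $i\in W$ and bias $\gamma_i$ otherwise. Under $P_W$, for every $j$, the bits indexed by $W\cap[j,n]$ are independent and uniform given $x_{<j}$. The likelihood ratio is $P_W/P=\prod_{i\in W}(1+\gamma_ix_i)^{-1}$, and $\E_P[(1+\gamma_ix_i)^{-2}\mid x_{<i}]=(1-\gamma_i^2)^{-1}$. Hence
\[
\E_P(P_W/P)^2\le(1-b^2)^{-|W|}\le4^{|W|/B}.
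\]
By Cauchy--Schwarz, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:change}
P(\mathcal E)\ge64^{-\ell}\,P_W(\mathcal E)^2\qquad\text{whenever }|W|\le3\ell B .
\end{equation}

Third, an integer polynomial $q$ of degree at most $\ell$ with $\|q\|^2\le B$ has at most $B$ monomials. It therefore involves at most $\ell B$ variables.

We now argue by induction on $\ell$, starting from $a_0=1$. Let $\ell\ge1$. Write $g=\hat g(\emptyset)+\sum_ix_ih_i(x_{<i})$, and define the tails $t_j=\sum_{i\ge j}x_ih_i$, with $t_{n+1}=0$. If $\|t_1\|^2\le B$, let $W$ be the set of variables of $g$. Then (\ref{eq:pz}) and (\ref{eq:change}) give $P[g^2\ge\|g\|^2/2]\ge64^{-\ell}p^2$.

Otherwise, let $j$ be the largest index with $\|t_j\|^2>B$. Let $W$ consist of $j$, the variables of $t_{j+1}$, and also the variables of $h_j$ if $\|h_j\|^2\le B$. Then $|W|\le1+2\ell B\le3\ell B$.

Work under $P_W$ and condition on $x_{<j}$. This fixes $g-t_j$. It also turns $t_j$ into a polynomial of mean zero in the uniform bits $W\cap[j,n]$. Let $V=V(x_{<j})$ be the conditional second moment of $t_j$. The conditional second moment of $g$ is at least $V$, so (\ref{eq:pz}) gives
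\[
P_W[g^2\ge V/2\mid x_{<j}]\ge p .
\]
It remains to show that $V$ is often large. There are two cases.
\begin{itemize}
\item Suppose $\|h_j\|^2>B$. After conditioning, the monomial $x_j$ has coefficient $h_j$ in $t_j$, so $V\ge h_j^2$. The induction hypothesis, applied to $h_j$ and $P_W$, gives $P_W[V\ge a_{\ell-1}B]\ge a_{\ell-1}$.
\item Suppose $\|h_j\|^2\le B$. Then all variables of $t_j$ lie in $W$, so they are independent and uniform. Thus $\E V=\|t_j\|^2>B$ and $\E V^2\le\E t_j^4\le9^\ell(\E V)^2$. Paley--Zygmund gives $P_W[V\ge B/2]\ge p$.
\end{itemize}
In both cases $P_W[g^2\ge a_{\ell-1}B/4]\ge p^2a_{\ell-1}$. By (\ref{eq:change}), the lemma holds with $a_\ell=64^{-\ell}p^4a_{\ell-1}^2$.
\end{proof}

We can now compare the gain of the rounding with the entropy it gives up.

\begin{lem}\label{l:seq}
There is $\kappa_k\in(0,1]$ such that the output distribution $\nu$ of Algorithm~\ref{a:seq} satisfies
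\[
\eps\,\E_\nu f-\KL(\nu\|U)\ge\kappa_k\,\eps\,T .
\]
In particular, $\Lambda\ge\kappa_k\eps T$ and $\E_\nu f\ge\kappa_kT$.
\end{lem}

\begin{proof}
Fix the order $\sigma$, and let $\nu_\sigma$ be the resulting distribution. It is a $b$-source with $b=\sqrt\eps/2$.

We have $\E f=\sum_i\E[\beta_ig_i]$. The numbers $\beta_i$ and $g_i$ have the same sign and $\eps|g_i|\ge2|\beta_i|$, so $\eps\beta_ig_i\ge2\beta_i^2$. A bit of mean $\beta$ has divergence at most $\beta^2$ from a uniform bit. The chain rule for $\KL$ therefore yields
\[
\eps\,\E_{\nu_\sigma}f-\KL(\nu_\sigma\|U)\ \ge\ \sum_i\E\beta_i^2\ =\ \frac\eps4\sum_i\E\min\{\eps g_i^2,1\}.
\]
Apply Lemma~\ref{l:anti} to the integer polynomial $2^kg_i$. With probability at least $a_k$ we have $g_i^2\ge a_k4^{-k}\min\{\|g_i\|^2,1/\eps\}$. So the right-hand side is at least $a_k^24^{-k-1}\eps\sum_i\min\{\eps\|g_i\|^2,1\}$.

Now average over $\sigma$, indexing variables by their original labels. A monomial containing $i$ contributes to $g_i$ with probability at least $1/k$, so $\E_\sigma\|g_i\|^2\ge\Inf_i/k$. Also $\|g_i\|^2\le\Inf_i$. When $\Inf_i>0$, this implies
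\[
\min\{\eps\|g_i\|^2,1\}\ge\frac{\|g_i\|^2}{\Inf_i}\min\{\eps\,\Inf_i,1\}.
\]
Since $\KL(\cdot\|U)$ is convex and $\nu=\E_\sigma\nu_\sigma$, the claim follows with $\kappa_k=a_k^24^{-k-1}/k$.
\end{proof}

Each variable contributes at most $1$ to $T$, and this cannot be improved in general: for Max-Cut on the complete graph, $A\le n/4$. We handle large advantages with a second distribution, whose entropy loss is paid for by Lemma~\ref{l:seq}.

\begin{proof}[Proof of Theorem~\ref{t:high}]
Fix the variables in $H$ to a maximizer of $f_H$, and choose the others uniformly. This distribution has $\E f=A_H$ and divergence $|H|\ln2$ from $U$. Lemma~\ref{l:gibbs} gives $\eps A_H\le\Lambda+|H|$. Together with (\ref{eq:split}) and Lemma~\ref{l:seq}, we get
\[
\eps A\ \le\ \Lambda+|H|+2^k\eps\sum_{i\notin H}\Inf_i\ \le\ \Lambda+2^kT\ \le\ \frac{2^{k+1}}{\kappa_k\eps}\,\Lambda .
\]
By (\ref{eq:util}), $\E_\pi f\ge c_k\eps A$ with $c_k=2^{-k-1}\kappa_k$. The ratio follows from (\ref{eq:ratio}).
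\end{proof}

The rounding itself is private and efficient, which gives our first polynomial-time result.

\begin{proof}[Proof of Theorem~\ref{t:eff}(a)]
Fix the order. Adding a constraint $C$ changes $g_i$ by $\E_U[x_iC\mid x_{<i}]$. This vanishes unless $C$ involves $i$, and is always at most $\frac12$ in absolute value. So, for any given output, at most $k$ of the biases change, each by at most $\eps/4$. As $|\beta_i|\le\frac12$, the probability $\prod_i(1+\beta_ix_i)/2$ changes by a factor of at most $(1+\eps/2)^k$. Hence Algorithm~\ref{a:seq} is $(k\eps/2)$-DP.

Let $d_i=\sum_{S\ni i}|\hat f(S)|$. Then $d_i\le2^k\Delta$, $\Inf_i\ge2^{-k}d_i$ and $\sum_id_i\ge A$. Consequently $T\ge2^{-k}\min\{\eps,1/\Delta\}A$. Apply Lemma~\ref{l:seq}, and replace $\eps$ by $\eps/k$.
\end{proof}

\section{Low privacy via polynomial interpolation}

In this section assignments lie in $\{0,1\}^n$, and polynomials are over the given field.

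\subsection{The mechanism}

Given an instance, write $y\succ x$ if $\val(y)>\val(x)$, or if the values are equal and $y$ precedes $x$ lexicographically. This is a total order.

\begin{defn}
The \emph{separating degree} $r(x)$ is the least degree of a polynomial that is nonzero at $x$ and vanishes at every $y\succ x$.
\end{defn}

The best assignment has $r(x)=0$, and $r(x)\le n$ always.

\begin{algorithm}[H]
\caption{Separating degree mechanism}\label{a:deg}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(1+e^{\eps/D})$.
\STATE Output $x$ with probability $\eta^{r(x)}(1-\eta)^{n-r(x)}$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that these probabilities sum to one on every instance. No privacy is therefore spent on a normalizing constant.

\begin{lem}\label{l:count}
Exactly $\binom nj$ assignments have $r(x)=j$. Moreover, let $\mathcal U=\{x:\val(x)\ge t\}$ for some $t$, and let $\mathcal B_j$ be any Hamming ball of radius $j$. Then
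\[
|\{x\in\mathcal U:r(x)\le j\}|\ge|\mathcal U\cap\mathcal B_j| .
\]
\end{lem}

\begin{proof}
Let $v_j(x)$ be the vector of values at $x$ of all multilinear monomials of degree at most $j$. Polynomials of degree at most $j$ are the linear functionals of $v_j$. So $r(x)\le j$ if and only if $v_j(x)$ is outside the span of $\{v_j(y):y\succ x\}$. The set $\mathcal U$ is an initial segment of the order. Scanning it from the best assignment down shows that
\begin{equation}\label{eq:rank}
|\{x\in\mathcal U:r(x)\le j\}|=\dim\operatorname{span}\{v_j(x):x\in\mathcal U\}.
\end{equation}

The vectors $v_j(x)$, $x\in\mathcal B_j$, are linearly independent. To see this, move the center to $0$ by substitutions $x_i\mapsto1-x_i$, which preserve degree. The monomial $x^S$ equals $1$ at the indicator vector of $S'$ if $S\subseteq S'$, and equals $0$ otherwise. With sets of size at most $j$ ordered by size, this matrix is triangular with unit diagonal.

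Together with (\ref{eq:rank}), this proves the inequality. When $\mathcal U$ is the whole cube, it also shows that the dimension in (\ref{eq:rank}) is the full $\sum_{i\le j}\binom ni$. Taking differences in $j$ proves the first claim.
\end{proof}

\begin{lem}\label{l:degpriv}
On instances whose constraints have degree at most $D$, Algorithm~\ref{a:deg} is $\eps$-DP.
\end{lem}

\begin{proof}
Take neighbors that differ in a constraint $C$, with orders $\succ,\succ'$ and separating degrees $r,r'$. Fix $x$, and let $p$ be a polynomial attaining $r(x)$. Let $q$ be $C$ if $C(x)=1$, and $1-C$ otherwise.

If $y\succ'x$, then either $C(y)\ne C(x)$ and $q(y)=0$, or $C(y)=C(x)$. In the second case $y\succ x$, so $p(y)=0$. Thus $pq$ vanishes at every $y\succ'x$ and is nonzero at $x$, which gives $r'(x)\le r(x)+D$. By symmetry, $|r(x)-r'(x)|\le D$. The probability of $x$ changes by a factor of at most $((1-\eta)/\eta)^D=e^\eps$.
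\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}(a)]
Let $x$ be the output of Algorithm~\ref{a:deg}. Let $x^*$ be optimal, and obtain $\tilde x$ by flipping each bit of $x^*$ independently with probability $\eta$. We claim that $\val(x)$ stochastically dominates $\val(\tilde x)$.

Put $w_j=\eta^j(1-\eta)^{n-j}$ and $w_{n+1}=0$. This sequence decreases, because $\eta<\frac12$. Apply Lemma~\ref{l:count} to the balls centered at $x^*$. For every set $\mathcal U=\{y:\val(y)\ge t\}$,
\[
\Pr[x\in\mathcal U]=\sum_{j=0}^n(w_j-w_{j+1})\,|\{y\in\mathcal U:r(y)\le j\}|
\ \ge\ \sum_{j=0}^n(w_j-w_{j+1})\,|\mathcal U\cap\mathcal B_j|=\Pr[\tilde x\in\mathcal U].
\]
This proves the claim. A constraint satisfied by $x^*$ has none of its variables flipped with probability at least $1-k\eta$. Hence $\E\,\val(x)\ge(1-ke^{-\eps/D})\OPT$. Privacy is Lemma~\ref{l:degpriv}.
\end{proof}

\subsection{Matching impossibility results}\label{s:lower}

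\begin{proof}[Proof of Theorem~\ref{t:low}(b)]
First let $D=1$, and run the algorithm on the empty instance. For any fixed scope, one of the two parity constraints on it is violated with probability at least $\frac12$. Among any three vertices, some pair is uncut with probability at least $\frac13$. On the instance consisting of that one constraint, privacy forces a violation with probability at least $e^{-\eps}/2$ or $e^{-\eps}/3$, respectively. A scope of size one gives a constraint of degree $1$ over every field.

Now let $D\ge2$ and $q=\lceil(2e^\eps)^{1/D}\rceil\le3e^{\eps/D}$. A \emph{selector} has variables $y_1,\dots,y_q,s_1,\dots,s_q$ and the $3q-2$ constraints
\[
y_j\Rightarrow s_j\quad(j\le q),\qquad s_j\Rightarrow s_{j+1}\quad(j<q),\qquad s_j\Rightarrow\neg y_{j+1}\quad(j<q).
\]
These have arity and degree at most two. If all of them hold, then at most one $y_j$ is true. Conversely, any single $y_j$ can be true: set $s_i=1$ exactly when $i\ge j$.

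For $u\in[q]^D$, a \emph{block of type $u$} consists of $D$ disjoint selectors and one more constraint, $y^{(1)}_{u_1}\wedge\dots\wedge y^{(D)}_{u_D}$. The block is satisfiable and has at most $3Dq$ constraints. An assignment satisfies the whole block for at most one type.

Take any positive number of disjoint blocks, with independent uniform types. Fix one block and condition on the types of the others. If its conjunction is deleted, the output does not depend on its type. That output then satisfies the whole block, including the conjunction, with probability at most $q^{-D}$. By privacy, restoring the conjunction raises this probability to at most $e^\eps q^{-D}\le\frac12$.

So each block has at least $\frac12$ violated constraints in expectation. For some choice of types, the ratio is at most $1-\frac1{6Dq}\le1-\frac1{18D}e^{-\eps/D}$.
\end{proof}

The single parity constraint above also shows that Theorem~\ref{t:high} is tight. There $A=\frac12$, while $\E f\le\frac12(1-e^{-\eps})\le\eps A$.

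\section{Polynomial time via Gaussian rounding}

We return to the notation of Section~\ref{s:high}, with $k=2$. Let $N=n+1$. Define a symmetric matrix $J$ with zero diagonal, indexed by $0,\dots,n$, by $J_{0i}=\hat f(\{i\})/2$ and $J_{ij}=\hat f(\{i,j\})/2$. Then $z^\top Jz=f(z_0z_1,\dots,z_0z_n)$ for $z\in\{-1,1\}^N$.

Setting $z_j=\pm z_i$ and choosing all other signs at random shows that $2|J_{ij}|\le A$. Hence
\begin{equation}\label{eq:entries}
\sum_{i,j}|J_{ij}|\le N^2A/2 .
\end{equation}

We use a Gaussian whose precision matrix is proportional to $-J$ off the diagonal. The diagonal is random, so that it can absorb a change in one constraint. Set $\theta=\eps/5$, $s=\lceil5\log_2N\rceil+22$ and $L=16s$. For $\lambda\in\mathbb R^N$, put $M=\diag(\lambda)-J$ and
\[
w_J(\lambda)=\det(M)^L\,e^{-\theta\tr M}\,\mathbf 1[M\text{ is positive definite}],\qquad
\mathcal Z(J)=\int w_J(\lambda)\,d\lambda .
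\]

\begin{algorithm}[H]
\caption{Gaussian rounding with a random diagonal}\label{a:gauss}
\begin{algorithmic}[1]
\STATE Sample $\lambda$ with density $w_J/\mathcal Z(J)$.
\STATE Sample $y$ from $\mathcal N(0,(\theta M)^{-1})$ conditioned on $[-1,1]^N$.
\STATE Sample independent $z_i\in\{-1,1\}$ with means $y_i$, and output $x_i=z_0z_i$.
\end{algorithmic}
\end{algorithm}

The last step is the rounding of \citet{cw}. It gives $\E f(x)=\E\,y^\top Jy$.

\begin{lem}\label{l:gpriv}
Algorithm~\ref{a:gauss} is $\eps$-DP.
\end{lem}

\begin{proof}
For neighbors, $J'-J$ is supported on a set $I$ of at most three indices. Its diagonal is zero and its entries have absolute value at most $\frac14$, so its operator norm is at most $\frac12$.

Let $\lambda'=\lambda+\frac12\mathbf 1_I$ and $M'=\diag(\lambda')-J'$. Then $M'-M$ is positive semidefinite, has trace at most $\frac32$, and satisfies $y^\top(M'-M)y\le3$ on $[-1,1]^N$. Hence $w_{J'}(\lambda')\ge e^{-3\theta/2}w_J(\lambda)$. Exchanging the two instances and integrating gives $\mathcal Z(J')\le e^{3\theta/2}\mathcal Z(J)$.

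The conditional density of $y$ is proportional to $e^{-\theta y^\top My/2}$. Passing from $M$ to $M'$ multiplies this weight by at least $e^{-3\theta/2}$ and does not increase its integral. Integrating over $\lambda$, the density of $y$ under $J'$ is everywhere at least $e^{-9\theta/2}\ge e^{-\eps}$ times its density under $J$. The reverse bound is symmetric, and the last step depends only on $y$.
\end{proof}

\begin{lem}\label{l:gutil}
Algorithm~\ref{a:gauss} satisfies $\E f(x)\ge\dfrac A{4L}-\dfrac{15T}\eps$.
\end{lem}

\begin{proof}
Given $\lambda$, let $\xi\sim\mathcal N(0,(\theta M)^{-1})$ be the Gaussian before conditioning. We first bound $\E\,\xi^\top J\xi$ and then compare $\xi$ with $y$.

The function $\Psi(J)=\ln\mathcal Z(0)-\ln\mathcal Z(J)$ takes the place of $\Lambda$. The integrand $w_J(\lambda)$ is jointly log-concave in $(J,\lambda)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $\Psi$ is convex. Since $L\ge2$, the integrand is continuously differentiable, and its derivative decays exponentially in $\lambda$. Differentiating under the integral and using $\Psi(0)=0$ gives
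\begin{equation}\label{eq:psi}
L\theta\,\E\,\xi^\top J\xi=L\,\E\tr(M^{-1}J)=\frac d{dt}\Psi(tJ)\Big|_{t=1}\ge\Psi(J).
\end{equation}

Let $J_H$ keep the entries of $J$ with both indices in $H\cup\{0\}$, and be zero elsewhere. The function $\Psi$ is invariant under conjugation by diagonal sign matrices. Averaging such conjugates over uniform signs outside $H\cup\{0\}$ turns $J$ into $J_H$. Convexity therefore gives $\Psi(J)\ge\Psi(J_H)$.

In the ratio $\mathcal Z(J_H)/\mathcal Z(0)$, the coordinates outside $H\cup\{0\}$ cancel. On the remaining block, positive definiteness implies $\sum_i\lambda_i\ge z^\top J_Hz$ for every sign vector $z$, so $\sum_i\lambda_i\ge A_H$. By Hadamard's inequality, the determinant of the block is at most $\prod_i\lambda_i$. Thus
\[
\frac{\mathcal Z(J_H)}{\mathcal Z(0)}\le e^{-\theta A_H/2}
\left(\frac{\int_0^\infty u^Le^{-\theta u/2}\,du}{\int_0^\infty u^Le^{-\theta u}\,du}\right)^{|H|+1}
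=e^{-\theta A_H/2}\,2^{(L+1)(|H|+1)} .
\]
For nonempty $H$ this gives $\Psi(J_H)\ge\theta A_H/2-3L|H|$. For empty $H$ both sides of that inequality are zero. Combining it with (\ref{eq:psi}) and (\ref{eq:split}),
\begin{equation}\label{eq:gauss}
\E\,\xi^\top J\xi\ \ge\ \frac{A_H}{2L}-\frac{15|H|}\eps\ \ge\ \frac A{2L}-\frac{15T}\eps .
\end{equation}

We turn to the conditioning. Fix all coordinates of $\lambda$ except $\lambda_i$. The Schur complement $1/(M^{-1})_{ii}$ is then a translate of $\lambda_i$. It ranges over $(0,\infty)$, and $\det M$ is proportional to it. So $\theta/(M^{-1})_{ii}$, the inverse variance of $\xi_i$, has the Gamma distribution with shape $L+1$ and rate $1$. Consequently, for integers $1\le j\le L/2$,
\[
\E\,\xi_i^{2j}=\frac{(2j-1)!!}{L(L-1)\cdots(L-j+1)}\le\Bigl(\frac{4j}L\Bigr)^j .
\]
Taking $j=2$ gives $\E\,\xi_i^4\le1$. Taking $j=s$ gives $\Pr[\xi\notin[-1,1]^N]\le N4^{-s}$.

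Couple $y$ and $\xi$ so that they are equal whenever $\xi\in[-1,1]^N$. By Cauchy--Schwarz, $\E|y_iy_j-\xi_i\xi_j|\le2\sqrt N\,2^{-s}$ for all $i,j$. By (\ref{eq:entries}) and the choice of $s$,
\[
|\E\,y^\top Jy-\E\,\xi^\top J\xi|\le N^{5/2}2^{-s}A\le\frac A{64s}=\frac A{4L}.
\]
Subtracting this from (\ref{eq:gauss}) proves the lemma.
\end{proof}

As in Theorem~\ref{t:high}, the sequential rounding pays for the additive loss.

\begin{proof}[Proof of Theorem~\ref{t:eff}(b)]
Run Algorithm~\ref{a:seq} with probability $\frac12$ and Algorithm~\ref{a:gauss} with probability $\kappa_2\eps/30$. Otherwise output a uniform assignment. Each branch is $\eps$-DP, so the mixture is too. By Lemmas~\ref{l:seq} and~\ref{l:gutil},
\[
\E f\ \ge\ \frac{\kappa_2T}2+\frac{\kappa_2\eps}{30}\Bigl(\frac A{4L}-\frac{15T}\eps\Bigr)=\frac{\kappa_2\,\eps A}{120L}.
\]

For the running time we use the following consequence of \citet{lv}. Suppose a log-concave density on $\mathbb R^N$ can be evaluated up to normalization. Suppose also that it is at least $e^{-K}$ times its maximum on a known unit ball, and that its second moment about the center of that ball is at most $K$. Then it can be sampled within total variation distance $\tau$ in time $\mathrm{poly}(N,K,\log(1/\tau))$.

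For $\lambda$, use the ball centered at $(m+2)\mathbf 1$. There all eigenvalues of $M$ are at least $1$, because $J$ has operator norm at most $m/2$. Hadamard's inequality gives $w_J(\lambda)\le\prod_i\lambda_i^Le^{-\theta\lambda_i}$ on the support. So $K=\mathrm{poly}(n,m,1/\eps)$ suffices, and $\tr M\le\mathrm{poly}(n,m,1/\eps,\log(1/\tau))$ except with probability $\tau$. Given such an $M$, the same result applies to $y$ with the ball centered at $0$.

We can therefore sample the mixture within any distance $\tau$ in time $\mathrm{poly}(n,m,1/\eps,\log(1/\tau))$. The uniform branch gives each assignment probability at least $2^{-n-2}$. If $\tau\le\eps2^{-n-4}$, every output probability is accurate to a factor $1\pm\eps/4$, and the implemented algorithm is $2\eps$-DP. By (\ref{eq:entries}), $\E f$ changes by at most $\tau N^2A$, so requiring also $\tau\le\kappa_2\eps/(240LN^2)$ keeps half of the guarantee. Finally, replace $\eps$ by $\eps/2$.
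\end{proof}

\section{Conclusion}

For Boolean constraints of arity $k$, the optimal ratio under $\eps$-differential privacy is $\mu+\Theta_k(\eps)$ for $\eps\le1$ and $1-\Theta_k(e^{-\eps/k})$ for $\eps\ge1$. For Max-Cut and Max-$k$XOR the second rate improves to $1-\Theta_k(e^{-\eps})$. We have not optimized the dependence on $k$ in Theorem~\ref{t:high}. Our results also leave open whether Max-Cut admits the ratio $\frac12+\Omega(\eps)$ in polynomial time, where we lose a factor $\log n$ in the advantage, and what the low-privacy exponent is for each individual predicate.

\end{document}
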